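# On the Necessity of Privacy for Adaptive Data Reuse: A Unified Posterior-Sampling Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Answering $k$ adaptively chosen queries on fresh data takes a number of samples linear in $k$. Differential Privacy (DP) reduces the growth to roughly $\sqrt k$, but only for tasks that can be solved privately. We show that this restriction is inherent. From any mechanism that answers $k$ adaptive queries with $n$ samples, one posterior draw extracts an $n$-sample algorithm that is $\tilde O(\sqrt{n/k})$-replicable and solves a slight relaxation of the same task. The mechanism is arbitrary, and the bound does not depend on the size of the data or answer space. Beating $k/\log k$ by a sufficient constant factor, for a single $k$, therefore yields both a private algorithm and the $\sqrt k$ rate for all $k$.

We apply the framework to three types of queries. Adaptive PAC learning takes $\tilde O(\sqrt k)$ samples if the Littlestone dimension is finite and $\Omega(k)$ samples otherwise. Approximate medians over an unbounded range take $\Theta(k)$ samples. Convex minimization in dimension $d$ takes $\tilde\Theta(\min\{k,\sqrt{dk}\})$ samples at constant accuracy.

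## 1 Introduction

**Background and Motivation.** Datasets are routinely reused, and later analyses are chosen after earlier results have been seen. Giving each analysis its own sample is always valid, but its cost is linear in the number $k$ of analyses. For statistical queries, DP lowers the cost to $\tilde O(\sqrt k)$ [1, 2].

The same method applies to richer queries, where it inherits the limitations of privacy. Its bound for convex minimization has a factor $\sqrt d$ [2], although a single non-private query has no such factor. Its bound for medians depends on the size of the range [3]. It gives nothing for medians or thresholds on the real line, which admit no private algorithm [4, 5].

Statistical validity does not ask for privacy, and thresholds do have learners whose generalization survives post-processing [6]. This leaves a basic question. *Can data be reused at sublinear cost for a task that cannot be solved privately?* To our knowledge, the question was open even for medians. We answer it in the negative, up to a slight relaxation of the task.

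**Our Contributions.**

- We prove a *converse to the DP transfer theorem* for general statistical tasks. Every adaptively valid mechanism yields a replicable algorithm with the same sample size (Theorem 3). Sublinear data reuse, $\sqrt k$ data reuse and privacy are consequently equivalent in the sense of Corollary 6.
- We characterize the hypothesis classes that permit sublinear data reuse: they are exactly those of *finite Littlestone dimension* (Corollary 7). We also show that sample splitting is optimal for medians (Example 8).
- We show that the *dimension dependence* in [2] for convex minimization is necessary for every mechanism (Corollary 9).

**Related Work.** For statistical queries, lower bounds come from fingerprinting codes [7, 8], and the dependence on accuracy and domain size is studied further in [9, 10, 11]. From [7, 8] we borrow the use of one-time pads and the idea of disabling records that the analyst has identified. Our argument uses no fingerprinting code.

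Sufficient conditions for validity other than DP include compression [6], average leave-one-out stability [12] and subsampling [13]. The closest necessity result is by Ligett and Shenfeld [14]. They characterize generalization of sample-accurate mechanisms for linear queries by a stability notion weaker than DP. We assume neither sample accuracy nor linearity, and our conclusion is that the task itself can be solved privately. Cohen et al. [15] defeat deterministic mechanisms with $O(n\log n)$ statistical queries. Like ours, their analyst is tailored to the mechanism.

Replicability was introduced in [16], with a closely related notion in [17]. Its equivalence with DP and with other stability notions is due to [18, 19]. These works compare definitions of stability, and [16] observes that replicability permits data reuse. We prove the opposite implication.

## 2 Preliminaries

Logarithms are natural, $c,C$ denote positive absolute constants, and $\Delta(\mathcal Z)$ is the set of distributions on $\mathcal Z$.

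**Definition 1 (Task).** A task consists of finite sets $\mathcal Z,\mathcal Y$ and, for each $P\in\Delta(\mathcal Z)$, a set $G(P)\subseteq\mathcal Y$ of valid answers. It is *closed* if $\{P:y\in G(P)\}$ is closed for every $y$. Its *$\gamma$-relaxation* accepts $y$ for $P$ whenever $y\in G(Q)$ for some $Q$ with $\mathrm{TV}(P,Q)\le\gamma$. An algorithm has *failure probability* $\beta$ if, for every $P$, its output on i.i.d. draws from $P$ is invalid with probability at most $\beta$.

Our bounds do not depend on $|\mathcal Z|$ or $|\mathcal Y|$, so we treat infinite problems through their finite restrictions.

**Definition 2 (Adaptive sample complexity).** A mechanism receives $n$ i.i.d. records from a distribution $D$ on a finite set $\mathcal X$. In each of $k$ rounds, an analyst chooses a query $f:\mathcal X\to\mathcal Z$ and the mechanism returns $y\in\mathcal Y$. The answer is valid if $y\in G(f(D))$, where $f(D)$ is the law of $f(x)$ for $x\sim D$. The analyst may depend on $D$, on the mechanism's code and on earlier answers.

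We write $n_{\rm ad}(k,\beta)$ for the least $n\ge1$ such that, on every finite $\mathcal X$, some mechanism has an expected fraction of invalid answers at most $\beta$ for all $D$ and all analysts.

This requirement is weaker than validity of all answers with probability $1-\beta$, so our lower bounds cover that criterion too.

**Definition 3 (DP and replicability)** [20, 16]. An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr(A(x)\in O)\le e^\varepsilon\Pr(A(x')\in O)+\delta$ for all events $O$ and all inputs $x,x'$ differing in one record. An algorithm with random seed $r$ is *$\rho$-replicable* if, for every $P$,
$$\Pr\big(A(w;r)\ne A(w';r)\big)\le\rho,$$
where $w,w'\sim P^n$ and $r$ are independent.

**Proposition 1 (Known tools).**

(a) *Correlated sampling* [21]. There is a rule that turns a seed and any $p\in\Delta(\mathcal Y)$ into a draw from $p$, such that the draws from $p$ and $q$ under a common seed differ with probability at most $2\,\mathrm{TV}(p,q)$.

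(b) *Composition* [22, Cor. 3.21]. For $\varepsilon,\delta\in(0,1)$, an adaptive composition of $K$ mechanisms, each $(\varepsilon/\sqrt{8K\log(2/\delta)},\delta_0)$-DP, is $(\varepsilon,K\delta_0+\delta/2)$-DP.

(c) *Generalization* [2, Thm. 7.2]. Let $\varepsilon<1/3$, $\delta<\varepsilon/4$ and $B\ge\varepsilon^{-2}\log(4\varepsilon/\delta)$. If an $(\varepsilon,\delta)$-DP algorithm on $B$ i.i.d. records outputs a predicate, its empirical and population means differ by at least $18\varepsilon$ with probability at most $\delta/\varepsilon$.

(d) *DP implies replicability* [18]. Suppose a task has a $(1,\delta)$-DP algorithm with $m$ samples, where $\delta\le c(\rho/m)^C$. Then it has a $\rho$-replicable algorithm with $\tilde O(m^2/\rho^2)$ samples and the same failure probability.

## 3 A Unified Framework for Extracting Stability from Data Reuse

Consider an analyst who keeps a posterior over which members of the population were sampled. If an answer moves this posterior, it spends part of a bounded entropy budget. If it does not, we show that the rule producing it is replicable.

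### 3.1 Divergence between Consecutive Posteriors

Let $S\sim\pi$ be a random subset of $[M]$ with $|S|\le n$, and fix $I\subseteq[M]$. For each $S$, let $W_S:\mathcal Z^I\to\Delta(\mathcal Y)$ depend only on the coordinates in $S\cap I$. Put $W=\mathbb E_S W_S$.

Draw $w\sim P^I$ independently of $S$, and then $y\sim W_S(w)$. Bayes' rule gives $\pi(S\mid w,y)/\pi(S)=W_S(y\mid w)/W(y\mid w)$. The expected divergence between consecutive posteriors is therefore
$$J(P)\triangleq\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid w,y)\,\|\,\pi\big)=\mathbb E_{S,w}\,\mathrm{KL}\big(W_S(w)\,\|\,W(w)\big).\tag{1}$$
This is the mutual information between $S$ and $y$ given $w$.

The associated **posterior-sampling algorithm** takes $n$ inputs. It draws $S\sim\pi$ using its seed and places its first $|S\cap I|$ inputs at the coordinates $S\cap I$. It then draws its output from $W_S$ by correlated sampling.

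**Lemma 2 (Small posterior movement implies replicability).** Suppose $\pi(i\in S)\le1/2$ for all $i\in I$. Then, for every $P$, two runs of the posterior-sampling algorithm with a common seed and independent samples from $P$ disagree with probability at most $4\sqrt{J(P)}$.

The proof is in Appendix A.1. The reason behind it is that all the $W_S$ are close to one function $W$, while each coordinate is ignored by at least half of them.

### 3.2 Extraction of a Replicable Algorithm

Fix $z_0\in\mathcal Z$, and write $P_\gamma=(1-\gamma)P+\gamma\mathbf 1_{z_0}$, where $\mathbf 1_{z_0}$ is the point mass at $z_0$.

**Theorem 3 (Data reuse implies replicability).** Let $\beta>0$, $n\ge n_{\rm ad}(k,\beta)$ and $M\ge3n$. Set
$$\gamma=\frac{2n}{M},\qquad \rho=8\sqrt{\frac{n\log(eM/n)}{k}}.\tag{2}$$

1. *Empirical validity.* There is a $\rho$-replicable $n$-sample algorithm $A$ with the following property. For every $P$, if $w_1,\dots,w_{M-2n}$ are i.i.d. from $P$ with empirical distribution $\hat P$, then
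$$\Pr\big(A(w_1,\dots,w_n)\notin G(\hat P_\gamma)\big)\le2\beta.$$
2. *Population validity.* If the task is closed and $M\ge n^2$, there is a $\rho$-replicable $n$-sample algorithm $A$ such that, for every $P$,
$$\Pr_{w\sim P^n}\big(A(w)\notin G(P_\gamma)\big)\le8\beta.$$

Appendix A.2 contains the proof, which we outline here. In each round, the analyst assigns $z_0$ to every member of the population whose posterior probability of being sampled exceeds $1/2$. The others receive fresh draws from the distribution $P$ that is currently worst for the mechanism. The values of $J$ sum to at most $n\log(eM/n)$ in expectation. At some history, both $J(P)$ and the error probability are therefore small for all $P$ at once, and Lemma 2 applies.

**Remark 4 (The point mass is needed).** Consider the task of returning a point in the support of $P$. A mechanism with one record $x_1$ answers every query by $f(x_1)$. Yet if $P$ is uniform on a large random subset of a much larger $\mathcal Z$, a valid algorithm must usually return one of its inputs, so it cannot be replicable. Some perturbation of $P$ is thus unavoidable in a statement about all tasks.

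### 3.3 Equivalence with Privacy

The forward direction follows by combining known techniques [2, 17, 18]. Appendix A.3 proves it in the form we need.

**Proposition 5 (Replicability implies private data reuse).** Suppose a task has a $\frac1{100}$-replicable algorithm with $m$ samples and failure probability $\beta\in(0,1/2)$. For $\varepsilon,\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-DP mechanism for $k$ adaptive queries that uses
$$O\big(m\sqrt k\,\varepsilon^{-1}\log^2(k/(\beta\delta))\big)$$
samples and whose every answer is invalid with probability at most $4\beta$.

**Corollary 6 (Privacy is necessary and sufficient).** Fix a closed task, $\gamma\in(0,1/2]$ and $\beta\in(0,1/32]$. Suppose that, for one value of $k$, the number $n=n_{\rm ad}(k,\beta)$ satisfies $n\log(9n/\gamma)\le ck$. Then the $\gamma$-relaxation of the task has:

1. an $(\varepsilon,\delta)$-DP algorithm with $\tilde O(n/\varepsilon)$ samples and failure probability $32\beta$, for all $\varepsilon,\delta\in(0,1)$;
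2. adaptive sample complexity $n_{\rm ad}(k',32\beta)=\tilde O(n\sqrt{k'})$ for every $k'$.

Conversely, suppose a task has a $(1,cm^{-C})$-DP algorithm with $m$ samples and failure probability $\beta$. Then $n_{\rm ad}(k,4\beta)=\tilde O(m^2\sqrt k)$.

To obtain items 1 and 2, apply Theorem 3(2) with $M=\max\{n^2,\lceil2n/\gamma\rceil\}$. Then $2n/M\le\gamma$ and $eM/n\le9n/\gamma$, so $\rho\le1/100$ when $c=800^{-2}$. Proposition 5 with one query gives item 1, and with $k'$ queries it gives item 2. The converse is Proposition 1(d) followed by Proposition 5.

Corollary 6 shows that data reuse is **self-improving**. A mechanism that uses $k^{0.99}$ samples, whatever its design, can be replaced by a private one that uses $\tilde O(\sqrt k)$ samples for the relaxed task.

## 4 Sample Complexity of Adaptive Learning and Median Queries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal U}$ be a hypothesis class. A learning query maps each record to a labeled example in $\mathcal U\times\{0,1\}$. This models an analyst who keeps revising features and targets. An answer is any classifier $y$, and it is valid for $P$ if
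$$\mathrm{err}_P(y)\le\inf_{h\in\mathcal H}\mathrm{err}_P(h)+\alpha.$$
Let $n_{\mathcal H}(k)$ be the supremum of $n_{\rm ad}(k,\beta)$ over restrictions to finite subsets of $\mathcal U$. From here on, $0<\alpha,\beta\le10^{-4}$.

**Corollary 7 (Littlestone dimension characterizes data reuse).**

1. If $\mathcal H$ has finite Littlestone dimension, then $n_{\mathcal H}(k)=\tilde O(\sqrt k)$, with constants depending on that dimension, $\alpha$ and $\beta$. This holds even if all $k$ answers must be valid with probability $1-\beta$.
2. If $\mathcal H$ has infinite Littlestone dimension, then $n_{\mathcal H}(k)\ge ck/\alpha$ for all $k\ge C$. This holds even if only answers to realizable queries are graded.

The proof is in Appendix A.4. Item 1 follows from known private learners [23, 24]. Item 2 is the new direction, and it applies to improper and computationally unbounded mechanisms.

If the VC dimension is finite, sample splitting gives $O(k)$. Every VC class therefore has rate $\tilde O(\sqrt k)$ or $\Theta(k)$, and **no intermediate exponent** occurs. For realizable thresholds on the line and fixed $\beta$, a fresh sample of size $O(1/\alpha)$ per query is optimal up to a constant.

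**Example 8 (Approximate medians).** Let $\mathcal Z=\mathcal Y=[t]$, and call $y$ valid if $P(z\le y)\ge1/4$ and $P(z\ge y)\ge1/4$. For fixed $\beta$,
$$\sup_t\,n_{\rm ad}(k,\beta)=\Theta(k).$$

See Appendix A.5 for the proof. The $\sqrt k$ median mechanisms of [3, 13] have bounds that depend on the range. Example 8 shows that no sublinear bound can be independent of it.

## 5 Sample Complexity of Adaptive Convex Minimization

A convex minimization query is a loss $\ell(y,x)$ that is convex and $1$-Lipschitz in $y$ on the unit ball of $\mathbb R^d$. An answer is valid if its excess population loss is at most $\alpha$. Here we use Theorem 3 with small $\rho$.

**Corollary 9 (Dimension dependence is necessary).** Answering $k$ adaptive convex minimization queries requires
$$n=\Omega\Big(\min\Big\{k,\ \frac{\sqrt{dk}}{\alpha}\Big\}\Big).$$

The proof is in Appendix A.6. It shows that $\rho$-replicability requires $n=\Omega(d/(\alpha^2\rho^2))$ and then substitutes Eq. (2). Replicability bounds of this kind, and their link to isoperimetry, are due to Hopkins et al. [25]. Our derivation uses the rotation argument of Kindler and O'Donnell [26].

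**Tightness.** DP gives $\tilde O(\sqrt{dk}/\alpha^2)$ [2], and sample splitting gives $\tilde O(k/\alpha^2)$. At constant accuracy, the better of these two methods is therefore optimal up to logarithms for all $d$ and $k$. The case $d=1$ recovers the $\Omega(\sqrt k)$ bound of [8] for statistical queries, because the proof uses only linear losses.

## 6 Discussion

Privacy entered adaptive data analysis as a sufficient condition for validity. Our results show that it also determines which tasks allow data to be reused at a substantially sublinear cost. Lower bounds for private or replicable algorithms can now be transferred to arbitrary adaptive mechanisms.

Two questions remain. First, Corollary 6 does not determine the best coefficient of $\sqrt k$ for a general task. Second, our analyst knows the population and is computationally unbounded, as the standard information-theoretic model permits. We do not know whether the converse holds for efficient analysts, or for analysts who share only a prior with the mechanism [27, 28].

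## Appendix

### A.1 Proof of Lemma 2

Let $F_S(w)=\sqrt{W_S(w)}$ and $F(w)=\sqrt{W(w)}$, with square roots taken entrywise. View them as elements of $L^2(P^I;\mathbb R^{\mathcal Y})$, with norm $\|\cdot\|$. For distributions $p,q$,
$$\mathrm{TV}(p,q)^2\le|\sqrt p-\sqrt q|_2^2\le\mathrm{KL}(p\|q).\tag{A.1}$$
Hence $\mathbb E_S\|F_S-F\|^2\le J(P)$ by Eq. (1).

Take the orthogonal Hoeffding decompositions $F_S=\sum_{T\subseteq I}F_S^T$ and $F=\sum_{T\subseteq I}F^T$ [29, Ch. 8]. The component $F_S^T$ vanishes unless $T\subseteq S$. For $T\neq\emptyset$, that event has probability at most $1/2$. Cauchy–Schwarz then gives $\|\mathbb E_SF_S^T\|^2\le\frac12\mathbb E_S\|F_S^T\|^2$. Since $F^T$ does not depend on $S$,
$$\mathbb E_S\|F_S^T-F^T\|^2\ge\mathbb E_S\|F_S^T\|^2-\|\mathbb E_SF_S^T\|^2\ge\tfrac12\mathbb E_S\|F_S^T\|^2.$$
Summing over $T\ne\emptyset$ yields, for independent $w,w'\sim P^I$,
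$$\mathbb E\,|F_S(w)-F_S(w')|_2^2=2\sum_{T\ne\emptyset}\mathbb E_S\|F_S^T\|^2\le4J(P).$$
By Eq. (A.1) and Jensen's inequality, $\mathbb E\,\mathrm{TV}(W_S(w),W_S(w'))\le2\sqrt{J(P)}$. Proposition 1(a) completes the proof. ∎

### A.2 Proof of Theorem 3

*Step 1: hiding the unsampled values.* Let $U=[M]\times[L]$ be a set of identities, divided into $M$ blocks of size $L$. Identify $\mathcal Z$ with a cyclic group and take $\mathcal X=U\times\mathcal Z^k$. Draw independent uniform keys $\kappa_u\in\mathcal Z^k$, and let $D$ be uniform on $\{(u,\kappa_u):u\in U\}$.

In round $t$, the analyst chooses a *table* $z_t:U\to\mathcal Z$ using only earlier tables, earlier answers and its own coins. It submits
$$f_t(u,\kappa)=b_t(u)-\kappa(t),\qquad\text{where } b_t(u)=z_t(u)+\kappa_u(t).$$
Then $f_t(D)$ is the empirical distribution of the table.

For an unsampled $u$, the pad $\kappa_u(t)$ has not been used before. Thus $b_t(u)$ is uniform and independent of the past, of $z_t$ and of the other entries of $b_t$. The mechanism's view can therefore be simulated from the sampled identities $u_1,\dots,u_n$ and the values $z_t(u_1),\dots,z_t(u_n)$. From now on we assume that it sees only these. Averaging over the keys shows that its expected fraction of invalid answers is at most $\beta$ for every strategy of choosing tables.

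For item 1, take $L=1$. For item 2, condition the entire experiment on $u_1,\dots,u_n$ lying in distinct blocks. This event has probability at least $1-n^2/(2M)\ge1/2$. The expected invalid fraction is then at most $2\beta$ for every strategy.

*Step 2: the algorithm attached to a history.* Let $S$ be the set of blocks that contain a sampled identity. Since $|S|\le n$, its entropy is at most
$$H\triangleq n\log(eM/n).$$

Let $h$ be a history of tables, answers and analyst coins. The posterior of $(u_1,\dots,u_n)$ given $h$ is proportional to the prior times the mechanism's probabilities of the recorded answers. The analyst's factors cancel, so this posterior does not depend on the analyst's strategy.

Let $\pi_h$ be the induced law of $S$. Since $\sum_i\pi_h(i\in S)\le n$, we can fix a set $I_h$ of exactly $M-2n$ blocks, each with $\pi_h(i\in S)\le1/2$.

For $w\in\mathcal Z^{I_h}$, the *flat table* equals $w_i$ on each block $i\in I_h$ and $z_0$ elsewhere. Let $W_S(w)$ be the law of the next answer given $h$, $S$ and this table. It depends only on the coordinates in $S\cap I_h$, so Section 3.1 applies. Denote the resulting algorithm by $A_h$ and the quantity in Eq. (1) by $J_h$.

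Given $h$, the analyst's next coins and table are independent of $S$. A round with a flat table drawn from $P_h^{I_h}$ thus contributes exactly $J_h(P_h)$ to the chain rule for the mutual information between $S$ and the final history. All other rounds contribute nonnegative terms. Writing $h_t$ for the history before round $t$, we get
$$\sum_{t=1}^k\mathbb E\big[\mathbf 1\{\text{round }t\text{ is flat}\}\,J_{h_t}(P_{h_t})\big]\le H.\tag{A.2}$$

*Step 3: empirical validity.* Let $e_h(P)$ be the probability, given $h$, of an invalid answer to a flat table with $w\sim P^{I_h}$. The analyst always submits a flat table, using a distribution $P_h$ that maximizes
$$\frac{e_h(P)}{\beta}+\frac{kJ_h(P)}{H}.$$
A maximizer exists because both terms are polynomials in $P$.

By Step 1 and Eq. (A.2), the expectation of this maximum, averaged over rounds, is at most $2$. Hence some history $h$ satisfies
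$$e_h(P)\le2\beta\quad\text{and}\quad J_h(P)\le2H/k\qquad\text{for all }P.$$
Lemma 2 shows that $A_h$ is $\rho$-replicable.

Given $S$, reorder the i.i.d. coordinates of $w$ so that those in $S\cap I_h$ come first. This preserves their joint law and their empirical distribution. It shows that $e_h(P)$ is exactly the failure probability in item 1.

*Step 4: population validity.* Let $\Delta_L$ consist of the distributions whose probabilities are multiples of $1/L$. For $P\in\Delta_L$, fix a list of length $L$ with empirical distribution $P$. The *shifted table* places an independent uniform cyclic shift of this list on each block in $I_h$, and $z_0$ elsewhere. Its empirical distribution is exactly $P_\gamma$.

The sampled identities lie in distinct blocks. Given these identities and $h$, the values that the mechanism sees therefore have the same law under the shifted table as under a flat table drawn from $P^{I_h}$. So the answer to the shifted table is invalid with probability
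$$e'_h(P)=\Pr_{w\sim P^n}\big(A_h(w)\notin G(P_\gamma)\big).$$

The analyst chooses $P_h\in\Delta_L$ to maximize
$$\frac{e'_h(P)}{4\beta}+\frac{kJ_h(P)}{2H},$$
and tosses a fair coin to choose between the flat and shifted tables. By Step 1, the average of $\mathbb E\,e'_{h_t}(P_{h_t})$ over rounds is at most $4\beta$. By Eq. (A.2), the average of $\mathbb E\,J_{h_t}(P_{h_t})$ is at most $2H/k$. Some history therefore satisfies
$$e'_h(P)\le8\beta\quad\text{and}\quad J_h(P)\le4H/k\qquad\text{for all }P\in\Delta_L.\tag{A.3}$$

Finally, let $L=j!$ with $j\to\infty$. The objects $(I_h,\pi_h,(W_S)_S)$ lie in a compact set that does not depend on $L$, so a subsequence converges. The hypotheses of Lemma 2 hold in the limit. Output probabilities and mutual information on finite alphabets are continuous, so the limit satisfies Eq. (A.3) for all rational $P$.

The bound on $J$ extends to every $P$ by continuity. The error bound extends as well, because closedness gives $G(P'_\gamma)\subseteq G(P_\gamma)$ for all $P'$ sufficiently near $P$. Lemma 2 now gives replicability $4\sqrt{4H/k}=\rho$. ∎

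### A.3 Proof of Proposition 5

Let $A$ be the replicable algorithm. Set $T=\lceil\log_{10}(2/\beta)\rceil$ and $K=kT$. Decreasing the privacy parameters if necessary, assume $\varepsilon\le1/200$ and $\delta\le\beta/(1000T)$. Split the data into $B$ batches of size $m$, and set
$$\sigma=\frac{\sqrt{8K\log(2/\delta)}}{\varepsilon},\qquad B=\lceil C\sigma\log(2K/\delta)\rceil.$$
The total sample size $mB$ is as claimed.

For each query $f$, perform $T$ trials. A trial draws a fresh seed $r$ and evaluates $A(\cdot\,;r)$ on the image under $f$ of every batch. It releases the plurality output if its count, plus Laplace noise of scale $\sigma$, exceeds $0.7B$. Ties are broken in a fixed order. The answer is the first released output, or a fixed value if there is none.

*Privacy.* Let $\delta_0=e^{-B/(10\sigma)}\le\delta/(2K)$. Changing one batch changes the plurality count by at most $1$. If the plurality output stays the same, the trial's output probabilities change by a factor of at most $e^{1/\sigma}$. Otherwise both counts are at most $B/2+1$, and both release probabilities are at most $\delta_0$. Each trial is thus $(1/\sigma,\delta_0)$-DP. By Proposition 1(b), the seeds and the results of all trials are together $(\varepsilon,\delta)$-DP with respect to a batch.

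*Validity.* Fix a round, and let $\mu_r$ be the law of $A(\cdot\,;r)$ on $f(D)^m$. Call $r$ *sharp* if $\max_y\mu_r(y)\ge0.9$. Call it *bad* if $\mu_r$ gives invalid answers mass greater than $1/2$. Replicability gives
$$\mathbb E_r\big[1-\max_y\mu_r(y)\big]\le\mathbb E_r\Big[1-\sum_y\mu_r(y)^2\Big]\le0.01.$$
By Markov's inequality, a seed is sharp with probability at least $0.9$ and bad with probability at most $2\beta$.

For each trial, consider two predicates on a batch: that it yields the mode of $\mu_r$, and that it yields the released output. For fixed $D$, both are post-processings of the private transcript. Apply Proposition 1(c) with privacy parameter $1/200$. Outside an event of probability $T(400\delta+\delta_0)\le\beta/2$, all $2T$ empirical means are within $0.09$ of their population means, and all $T$ noise variables have magnitude below $0.1B$.

In that case every sharp seed causes a release, and only a bad seed can release an invalid output. The seeds are independent given the query, so the answer is invalid with probability at most
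$$\frac\beta2+10^{-T}+2\beta\sum_{j\ge0}10^{-j}\le4\beta.\qquad∎$$

### A.4 Proof of Corollary 7

**Finite Littlestone dimension.** By [23, 24], $\mathcal H$ has a private agnostic learner whose sample size is independent of the domain size and polylogarithmic in $1/\delta$. Proposition 1(d) gives a $\frac1{100}$-replicable learner $A_0$ with excess error $\alpha/2$ and failure probability $1/100$. Its sample size $m_0$ is uniform over finite restrictions.

We reduce the failure probability to any $\eta\le10^{-3}$ by the randomized rounding of [16]. Draw $T=\lceil\log(2/\eta)\rceil$ seeds. As in Appendix A.3, each seed has a valid output of mass at least $0.9$ with probability at least $0.88$. So some seed has one, except with probability $\eta/2$.

For each seed, estimate all output probabilities of $A_0$ to within $10^{-4}/T$. Retain an output if its estimate exceeds a shared threshold drawn uniformly from $[0.6,0.8]$. Next, estimate the errors of the retained classifiers on fresh data to within $10^{-4}\alpha/T$. Round these estimates to a shared, uniformly shifted grid of spacing $\alpha/4$, and return the first minimizer.

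By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, $O(T^3(m_0+\alpha^{-2}))$ samples make all estimates accurate except with probability $\eta/2$. The output then has excess error at most $\alpha$. Two accurate runs can differ only if the threshold or a rounding boundary lies within the estimation error of a true value. This has probability at most $0.002$, so the new learner is $\frac1{100}$-replicable.

Take $\eta=\beta/(4k)$, and apply Proposition 5 and a union bound over the rounds.

**Infinite Littlestone dimension.** We use two facts from [5, Thms. 1 and 3].

- For every $t$, there are $u_1,\dots,u_{t+1}\in\mathcal U$ and $h_1,\dots,h_{t+1}\in\mathcal H$ with $h_j(u_i)=\mathbf 1\{j\le i\}$.
- Consider a possibly improper learner for realizable thresholds on $t$ points, with $m$ samples, error $1/16$ and failure probability $1/16$. If it is $(0.1,c/(m^2\log m))$-DP, then $m=\Omega(\log^*t)$.

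Set $z_0=(u_{t+1},1)$, which is consistent with every $h_j$. Call $P$ realizable if some $h_j$ has zero error under $P$. Define an auxiliary task in which $y$ is valid if $P$ is not realizable or $\mathrm{err}_P(y)\le10^{-4}$.

Assume $n=n_{\mathcal H}(k)$ is finite, and let $q=10^4\alpha$. Run the learning mechanism on $qD+(1-q)\mathbf 1_*$, where $*$ is a new record that every query maps to $z_0$. By Markov's inequality, this simulation needs more than
$$n'=\max\{1,\lfloor10^4nq\rfloor\}$$
records from $D$ with probability at most $10^{-4}$. For a realizable query, error at most $\alpha$ on the mixture implies error at most $\alpha/q=10^{-4}$ on $f(D)$. Hence the auxiliary task has $n_{\rm ad}(k,2\cdot10^{-4})\le n'$.

Suppose $n'\le c_1k$, where $8\sqrt{c_1\log(6e)}=1/100$. Theorem 3(1) with $M=6n'$ gives a $\frac1{100}$-replicable algorithm $A$. If $P$ is realizable, so is $\hat P_\gamma$. The $3n'$ draws that $A$ does not receive are independent of its output and carry half the mass of $\hat P_\gamma$. Therefore
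$$\mathbb E\,\mathrm{err}_P(A)\le2\cdot10^{-4}+4\cdot10^{-4},$$
and Markov's inequality gives $\Pr(\mathrm{err}_P(A)>1/16)\le1/64$.

Proposition 5 with one query now gives a $(0.1,\delta)$-DP threshold learner with error $1/16$, failure probability $1/16$ and $m=O(n'\log^2(2/\delta))$ samples. Choose $\delta$, depending only on $n'$, so small that $\delta\le c/(m^2\log m)$. Then $m=\Omega(\log^*t)$ for every $t$, which is impossible because $m$ does not depend on $t$.

Thus $n'>c_1k$. For $k\ge1/c_1$, this gives $10^8n\alpha>c_1k$. ∎

### A.5 Proof of Example 8

An empirical median of $O(\log(1/\beta))$ fresh records answers each query, which gives the upper bound.

For the lower bound, suppose some $n\le ck$ suffices for every $t$. Apply Theorem 3(1) with $M=10n$, so that $\gamma=1/5$ and $\rho\le1/100$ for small $c$. Since $\gamma<1/4$, every answer valid for $\hat P_\gamma$ lies between the smallest and largest points of the support of $P$. Proposition 5 then gives a $(0.05,\delta)$-DP algorithm that returns such a point with probability at least $3/4$, using $m=O(n\log^2(2/\delta))$ samples.

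Given any dataset of size $2m$, run this algorithm on $m$ rows drawn with replacement. The result is $(0.15,3\delta)$-DP [4, Lemma 4.14]. With probability at least $3/4$, it lies between the minimum and maximum of the dataset.

The interior-point lower bound of [4] states that such an algorithm requires $m=\Omega(\log^*t)$ if $3\delta\le1/(50(2m)^2)$. We can choose $\delta$ to meet this condition independently of $t$. Letting $t\to\infty$ gives a contradiction. ∎

### A.6 Proof of Corollary 9

*Step 1: extraction.* Take $\mathcal Z=\{\pm1\}^d\cup\{0\}$, $z_0=0$ and losses $-\langle y,z\rangle/\sqrt d$. With $\mu=\mathbb E_Pz/\sqrt d$, the excess loss of $y$ is $|\mu|_2-\langle y,\mu\rangle$.

Consider the two distributions on $\pm(1,\dots,1)$ with means $\pm2\alpha(1,\dots,1)$. They have disjoint sets of valid answers, so the usual two-point bound gives $n=\Omega(\alpha^{-2})$. After increasing $n$ by a constant factor, we may assume $n\ge50/\alpha^2$.

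Round answers to a finite $\alpha$-net of the ball, which increases the excess loss to at most $2\alpha$. Apply Theorem 3(1) with $M=4n$. The algorithm $A$ has $\rho^2=64\log(4e)\,n/k$, and its excess loss under $\hat P$ is at most $4\alpha$ except with probability $2\beta$.

Let $\hat\mu$ be the analogue of $\mu$ for $\hat P$. Since $\mathbb E|\hat\mu-\mu|_2^2\le1/(2n)$, we have $|\hat\mu-\mu|_2\le\alpha$ with probability at least $0.99$. So $A$ has excess loss at most $6\alpha$ under $P$, except with probability $2\beta+0.01$.

If $\rho>1/100$, then $n=\Omega(k)$ and we are done. Assume $\rho\le1/100$.

*Step 2: a prior under which each answer rarely succeeds.* Let $a=1/1200$, $\tau=6\alpha/a\le1$ and $\theta\sim\mathcal N(0,\tau^2I_d)$. Let $P_\theta$ be the law of the sign vector of $\mathcal N(\theta,I_d)$. Then $\mu(\theta)_j=\psi(\theta_j)/\sqrt d$, where $\psi=2\Phi-1$ and $\Phi$ is the standard normal distribution function. The function $\psi$ is odd and $1$-Lipschitz, and $\psi(x)\ge0.68x$ on $[0,1]$.

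By Markov's inequality, with probability at least $0.99$, at least half the coordinates satisfy $|\theta_j|\ge\tau/200$. In that case $|\mu(\theta)|_2\ge2a\tau$. Say that $y$ *succeeds* at $\theta$ if $\langle y,\mu(\theta)\rangle\ge a\tau$. By Step 1, the output of $A$ succeeds with probability at least $0.97$.

By symmetry and Gaussian concentration, a fixed $y$ succeeds with prior probability at most
$$v=\min\{1/2,\ e^{-a^2d/2}\}.$$

*Step 3: nearby parameters have the same answer.* Let $y_r(\theta)$ be the most likely output of $A(\cdot\,;r)$ on $P_\theta^n$. Replicability implies that $A$ differs from $y_r(\theta)$ with probability at most $\rho$.

Let $\theta'$ be a posterior draw given the $n$ underlying Gaussian observations. It has the same joint law with these observations as $\theta$ does, so
$$\Pr\big(y_r(\theta)\ne y_r(\theta')\big)\le2\rho.$$
The pair $(\theta,\theta')$ is Gaussian with coordinatewise correlation $\cos\varphi=n\tau^2/(1+n\tau^2)$. In particular, $\varphi\ge(1+n\tau^2)^{-1/2}$. The same bound holds at every smaller angle, since we may also condition on an extra Gaussian observation, of suitable variance, that $A$ ignores.

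Put $\theta_s=\theta\cos s+\tilde\theta\sin s$, where $\tilde\theta$ is an independent copy of $\theta$. Dividing $[0,\omega]$ into $\lceil\omega/\varphi\rceil$ equal steps gives
$$\Pr\big(y_r(\theta_0)\ne y_r(\theta_\omega)\big)\le2\rho(1+\omega/\varphi).\tag{A.4}$$

*Step 4: distant parameters have different answers.* Choose $\omega\le\pi/2$ with $\tan^2(\omega/2)=\log2/\log(1/v)$. Then $\omega\le C/\sqrt d$.

Gaussian hypercontractivity [29, Ch. 11] implies that a set $V$ of prior mass $p\le v$ satisfies
$$\Pr(\theta_0,\theta_\omega\in V)\le p^{2/(1+\cos\omega)}=p^{1+\tan^2(\omega/2)}\le p/2.$$
For each seed $r$, apply this to the disjoint sets $\{\theta:y_r(\theta)=y\text{ and }y\text{ succeeds at }\theta\}$, and sum over $y$. The answer $y_r(\theta)$ fails to succeed with probability at most $0.03+\rho$. Hence
$$\Pr\big(y_r(\theta_0)=y_r(\theta_\omega)\big)\le\tfrac12+2(0.03+\rho).$$

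Together with Eq. (A.4) and $\rho\le1/100$, this gives $\rho\ge\varphi/(5\omega)$. Since $n\tau^2\ge1$, it follows that $\rho^2\ge cd/(n\alpha^2)$. Substituting $\rho^2=O(n/k)$ gives $n=\Omega(\sqrt{dk}/\alpha)$. ∎
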